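# Long Counterexamples in Angluin-Style Learning of NFA

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm NL\* infers the canonical residual finite-state automaton (RFSA) of a regular language. Its cost is polynomial in the size n of the minimal DFA and in the length m of the longest counterexample. For Angluin's L\*, shortest counterexamples give m < 2n. We ask how small m can be made for NL\*, and determine the answer for every language up to an additive O(n³). On some binary languages, NL\* needs a counterexample of length 2^{n−o(n)}, and as many membership queries, whichever counterexamples it is given. The exponent is optimal.

We then show that, for every fixed 0 < ε < 1, it is PSPACE-hard to distinguish binary DFA that have an RFSA with at most n^ε states from those that have no NFA with at most (1−ε)n states. Hence, unless PSPACE = P^NP, a deterministic polynomial-time learner that saves an ε-fraction of the states on the former targets must sometimes propose a hypothesis whose shortest counterexample has superpolynomial length.

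## 1 Introduction

In verification, automata are often inferred by a dialogue between a learner and a model checker. The learner proposes an automaton, and the model checker confirms it or returns a word on which it is wrong. The cost of a learner is stated in terms of two numbers: the size n of the minimal deterministic finite-state automaton (DFA) of the target, and the length m of the longest counterexample.

For L\* [Angluin, 1987], the second number is harmless. Hypotheses are DFA with at most n states, so every wrong hypothesis has a counterexample shorter than 2n. With shortest counterexamples, L\* is polynomial in n alone.

Non-deterministic automata (NFA) can be much smaller than DFA. Bollig et al. [2009] gave the algorithm NL\*, which infers the canonical *residual finite-state automaton* (RFSA) of Denis et al. [2002] with O(n²) equivalence queries and O(m|Σ|n³) membership queries. Chubachi et al. [2019] made the number of membership queries logarithmic in m. These bounds resemble those of L\*, but they leave open whether m can again be kept small.

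Some related facts are known. The words needed to characterize an RFSA can be long compared with the *RFSA* [Denis et al., 2002; 2004], and Kasprzik [2012] discusses exponential costs that polynomial bounds for such learners may hide. Our question concerns the size of the *DFA*.

Minimizing an NFA from a given DFA is PSPACE-complete [Jiang and Ravikumar, 1993], as are basic problems about canonical RFSA [Denis et al., 2002]. This suggests that long words may be needed, but it gives no unconditional bound and does not constrain learners that accept a non-minimal result. Approximate minimization from a DFA is hard under cryptographic assumptions [Gramlich and Schnitger, 2007] and is NP-hard [Gruber and Holzer, 2007; Chalermsook et al., 2014]. Such hardness does not answer our question either, since finding a short counterexample to an NFA is itself NP-hard.

In this paper, we first identify the quantity that governs m. We call it the *depth* of the target: the word length needed to see that the states of its canonical RFSA are indispensable. The best achievable m equals the depth up to O(n³) (Theorem 1). The maximal depth over two letters is 2^{n−o(n)} (Theorem 2). So NL\* is exponential in n in the worst case, even with the most helpful oracle. Already on one target with at most 111 DFA states, it needs over 2·10⁸ membership queries.

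We then turn to arbitrary learners with NFA hypotheses. It is PSPACE-hard to tell a DFA with a very small RFSA from one that no NFA improves by even one percent (Theorem 3). To our knowledge, this is the first PSPACE-hardness result for approximating NFA size from a DFA. Unless PSPACE = P^NP, it rules out deterministic polynomial-time learners that guarantee such a saving and always have short counterexamples (Corollary 2). For learners that keep their hypotheses nearly as small as their data allow, we obtain a lower bound without any assumption (Corollary 3).

## 2 Preliminaries

An NFA over Σ is written (Q, Q₀, F, δ), and L_q is the language accepted from state q. DFA are complete. Logarithms are to base 2.

**Residual Finite-State Automata.** The *residuals* of L are the languages u⁻¹L = {v | uv ∈ L}. Their number n is the size of the minimal DFA. Each residual is u⁻¹L for some u with |u| < n, and each non-empty residual contains a word shorter than n.

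A non-empty residual is *prime* if it differs from the union of the residuals that it strictly contains. Every residual is a union of primes. An RFSA is an NFA in which each state accepts a residual of the accepted language.

The *canonical RFSA* of L has the primes as states. A prime P is initial if P ⊆ L and final if it contains the empty word ε. There is a σ-transition from P to P′ if P′ ⊆ σ⁻¹P. This automaton is a smallest RFSA for L [Denis et al., 2002]. Some presentations also count the empty residual, and likewise the empty row below, as prime. Our results hold under either convention.

**The Learning Algorithm NL\*.** A learner may ask whether a word is in L (a *membership query*) and whether an NFA accepts L (an *equivalence query*). The *oracle* answers a failed equivalence query with a misclassified word of its choice. We write m for the greatest length of such a counterexample in a run, with m = 1 if there is none.

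NL\* maintains a prefix-closed set U and a suffix-closed set V, both initially {ε}. For u ∈ U ∪ UΣ, it obtains row(u) = u⁻¹L ∩ V by membership queries. A row is *prime* if it is not a union of other rows of this table. Two steps are repeated as long as possible.

- *Closedness step.* If row(uσ) is prime but is not the row of a word in U, add uσ to U.
- *Consistency step.* If u, u′ ∈ U, row(u′) ⊆ row(u) and v ∈ row(u′σ) ∖ row(uσ), add σv to V.

Then NL\* proposes an NFA H whose states are the prime rows. A state r is initial if r ⊆ row(ε) and final if ε ∈ r. For u ∈ U, the σ-successors of a state row(u) are the states contained in row(uσ). If H is wrong, all suffixes of the counterexample are added to V and the process resumes.

We use two results of [Bollig et al., 2009]. The first is their Lemma 4 together with their Theorem 1 and its proof. The second is their Remark 2 and Theorem 2.

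**Fact 1.** *Suppose that H agrees with L on (U ∪ UΣ)V. Then H is the canonical RFSA of L(H). Moreover, every u ∈ U with a prime row satisfies row(u) ∈ δ(Q₀, u) and L_{row(u)} = u⁻¹L(H).*

**Fact 2.** *Distinct words of U have distinct rows. NL\* terminates after O(n²) equivalence queries and O(m|Σ|n³) membership queries.*

In particular, the words of U are shorter than n. Also, a run has fewer than n² consistency steps. Indeed, each step destroys, for good, an inclusion R′ ∩ V ⊆ R between two distinct residuals.

## 3 Counterexamples for NL\*

**From Tables to Witnesses.** A prime residual becomes a state only when the table shows that it is prime. The following notion measures the cost of showing this.

**Definition 1 (Witness, Depth).** A *witness* for a residual P of L is a word of P that lies in no residual strictly contained in P. The *depth* d(L) is the least number such that every prime residual has a witness of at most that length.

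A residual has a witness if and only if it is prime.

**Lemma 1.** *Let V be a set of words such that the sets P ∩ V, for the primes P of L, are pairwise distinct and none is a union of one or more of the others. If d(L) ≥ n, then V contains a word of length at least d(L).*

*Proof:* Let P be a prime whose shortest witness has length d(L). It contains a word shorter than n, which is not a witness. So P strictly contains at least one prime. If V contained no witness for P, then P ∩ V would be the union of the sets P′ ∩ V over the primes P′ ⊊ P, contrary to the assumption. □

**Lemma 2.** *Let λ be the greatest length of a word in V. If the hypothesis H of NL\* is wrong, it has a counterexample of length at most n + max(λ, n², d(L)).*

*Proof:* If H misclassifies a word of (U ∪ UΣ)V, we are done. Otherwise Fact 1 applies. For a state r = row(u) with u ∈ U, put R_r = u⁻¹L.

Suppose that H has a σ-transition from r = row(u) to r′ = row(u′) with R_{r′} ⊈ σ⁻¹R_r. The product of the minimal DFA with itself yields a word v with |v| < n², u′v ∈ L and uσv ∉ L. If H accepts u′v, then v ∈ L_{r′} by Fact 1. Since u leads to r, H then accepts uσv. So one of the two words is a counterexample of the required length. An initial state r′ with R_{r′} ⊈ L is treated in the same way, with ε in place of uσ.

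If neither situation occurs, induction on word length gives L_r ⊆ R_r for every state r, and R_r ⊆ x⁻¹L whenever r ∈ δ(Q₀, x). In particular, L(H) ⊆ L.

Inclusion of residuals implies inclusion of rows. So, if every prime were of the form R_r, then H would contain the canonical RFSA of L as a subautomaton and would be correct. Hence some prime P = x⁻¹L, with |x| < n, is not of this form. Every state reached on x accepts a subset of a residual strictly contained in P. For a shortest witness v of P, the word xv therefore belongs to L and is rejected by H. □

**Theorem 1.** *Let L be a regular language with n residuals.*

*(a) With any oracle, NL\* asks at least d(L) − n distinct membership queries, and m ≥ d(L) − n².*

*(b) If the oracle returns shortest counterexamples, then m ≤ d(L) + O(n³).*

*Proof:* (a) We may assume d(L) ≥ n. The last hypothesis accepts L. By Fact 1, the sets P ∩ V are then distinct prime rows, so Lemma 1 gives a word in V of length at least d(L). All its suffixes are in V and have been queried for row(ε). Each consistency step raises the maximal length in V by at most one, so this length is at most m + n².

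(b) Consider the quantity max(λ, n², d(L)). By Lemma 2, each of the O(n²) counterexamples raises it by at most n. Each of the fewer than n² consistency steps raises it by at most one. Every counterexample ends up in V, and the bound follows. □

For a fixed alphabet and shortest counterexamples, NL\* is thus polynomial in n on a family of languages exactly when their depth is.

**Languages of Large Depth.** We start with an upper bound.

**Lemma 3.** *If L is accepted by an NFA with k states, then d(L) < 2^k. In particular, d(L) < 2ⁿ.*

*Proof:* Let Z(v) be the set of states from which v is accepted. It determines which residuals contain v. Moreover, Z(σv) depends only on σ and Z(v). If two suffixes of a witness have the same Z-set, deleting the letters between their starting points gives a shorter witness. So the |v| + 1 suffixes of a shortest witness v have distinct Z-sets. □

For lower bounds, we reduce the problem to one about moving a set of states.

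**Definition 2 (Return Word).** A *system* is a complete deterministic transition system over {a, b} with a sink ⊤ and a non-empty set S of states, ⊤ ∉ S. A *return word* is a non-empty word w with S·w ⊆ S.

**Lemma 4.** *Let a system have s states and a shortest return word of length ℓ. Suppose that every state of S is reachable from one of the states q₁, …, q_g. Then some language over {a, b} has at most s + g + 1 residuals and depth at least ℓ.*

*Proof:* Add states z₁, …, z_{g+1}. For i ≤ g, let z_i·a = q_i and z_i·b = z_{i+1}. Both letters lead from z_{g+1} to ⊤. Make z₁ initial, and make all states final except those in S ∪ {z_{g+1}}.

The state z_{g+1} accepts P = {a, b}⁺. A residual strictly contained in P omits ε, so it equals L_q for some q ∈ S. Conversely, each such L_q is a residual that omits ε and all return words, so it is strictly contained in P. As z_{g+1} is not reachable from S, the witnesses for P are exactly the return words. □

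We now build a system in which the set S behaves like a counter. Almost all states form a delay line on which both letters act alike. The arithmetic is done by only o(n) further states.

Three ingredients are classical: checking a computation by several automata in parallel [Kozen, 1977], obtaining long words from subsets of a fixed size [Burkhard, 1976], and codes with a synchronizing prefix [Gilbert, 1960].

**Lemma 5.** *For all large n, there is a system with at most n − 3 states that has a return word and whose return words all have length at least 2^{n−O(n log log n / log n)}. Every state of S is reachable from one of two states.*

*Proof:* Put

B = ⌊(log n)/4⌋,  M = ⌊(n − 2√n)/B⌋,  D = ⌊2^B/(64B)⌋ − 1.

*The counter.* Let Γ = {0, …, D−1} ∪ {#}. A configuration is a queue γ₀…γ_M over Γ with a carry κ ∈ {0, 1}. A step *processes* the pair (γ₀, κ): it removes γ₀, appends φ(γ₀, κ), and sets the carry to ψ(γ₀, κ). Here:

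- for a digit γ, φ(γ, κ) = (γ + κ) mod D, and ψ(γ, κ) = 1 iff γ + κ = D;
- φ(#, κ) = # and ψ(#, κ) = 1.

Start from the queue 0^M# with carry 1. Every M + 1 steps add one, modulo D^M, to the number in the queue, read with the least significant digit first. So the pair (#, 1) is first processed in step (M+1)D^M, and this step restores the initial configuration.

*The code.* Let h = ⌈log B⌉ + 1. Consider the words a^h b u b of length B in which u has no factor a^h. At most a fraction B·2^{−h} ≤ 1/2 of all u is excluded. So there are at least 2^{B−h−3} ≥ 2^B/(32B) ≥ 2|Γ| such words. Choose distinct ones ⟨γ, κ⟩ for all (γ, κ) ∈ Γ × {0, 1}, and call these the *codewords*.

Let y be a proper suffix of a codeword and let z be a codeword. Then a^h occurs in yz only at the start of z. Hence

(1) no proper prefix of yz ends with a codeword.

Next choose distinct sets I_γ ⊆ {0, …, B−1} of size ⌊B/2⌋, one for each γ ∈ Γ. This is possible because there are at least 2^B/(B+1) such sets. Fix bijections π_{γ,κ} from I_γ to I_{φ(γ,κ)}.

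*The system.* Besides ⊤, there are three kinds of states.

- *Cells* 1, …, MB. Both letters move cell x to cell x − 1, where cell 0 means the buffer [ε].
- *Buffers* [y], for |y| < 2B. Let σ be the letter read. If yσ ends with a codeword ⟨γ, κ⟩, put i = |yσ| − B. The successor is then cell MB − π_{γ,κ}(i) if i ∈ I_γ, and ⊤ otherwise. If yσ ends with no codeword, the successor is [yσ], or ⊤ if |yσ| = 2B.
- *Control states* (μ, y), for μ ∈ {0, 1, start} and |y| < B. The mode μ records the carry, with start standing for carry 1. Letters are appended to y until B letters have been collected. Unless these form a codeword ⟨γ, κ⟩ with the recorded carry κ, the successor is ⊤. If they do, it is (start, ε) for (γ, κ) = (#, 1), and (ψ(γ, κ), ε) otherwise.

The number of states is at most MB + 4^B + 3·2^B, which is at most n − 3 for large n.

A queue γ₀…γ_M, a mode μ and a last-read codeword z are *represented* by the set consisting of

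- the control state (μ, ε),
- for each i ∈ I_{γ₀}, the buffer holding the last i letters of z, and
- the cells jB − i, for 1 ≤ j ≤ M and i ∈ I_{γ_j}.

Let S represent the queue 0^M#, the mode start and the codeword ⟨#, 1⟩. Each of its states is reachable from cell MB or from (start, ε).

*Simulation.* Apply a word z′ of length B to a set that represents a configuration with carry κ. The control state reaches ⊤ unless z′ = ⟨γ, κ⟩ for some γ. Assume that z′ has this form.

By (1), a buffer that starts with i letters keeps collecting until the last letter of z′. It then moves to ⊤ unless i ∈ I_γ. If γ ≠ γ₀, some i ∈ I_{γ₀} lies outside I_γ, so ⊤ is reached.

If γ = γ₀, the buffers move to the cells MB − i with i ∈ I_{φ(γ₀,κ)}. For j ≥ 2, cell jB − i moves to cell (j−1)B − i. Cell B − i reaches [ε] after B − i letters and then collects the last i letters of z′. The resulting set thus represents the next configuration, with last-read codeword z′.

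A return word sends no state of S to ⊤, and it brings the control back to (start, ε). Its length is therefore a multiple of B. By the above, it spells out the run of the counter up to a step that processes (#, 1). Conversely, the run up to the first such step is a return word. So the shortest return word has length B(M+1)D^M. For large n we have D ≥ 2^B/(128B), and hence

log(D^M) ≥ M(B − log B − 7) = n − O(n log log n / log n). □

Lemmas 3, 4 and 5 give our first main result.

**Theorem 2.** *Every language with at most n residuals has depth less than 2ⁿ. For all large n, some language over two letters has at most n residuals and depth at least 2^{n−O(n log log n / log n)}.*

Together with Theorem 1 and Fact 2, this determines the worst case of NL\*.

**Corollary 1.** *On some binary targets with at most n residuals, every run of NL\* receives a counterexample of length at least 2^{n−o(n)} and asks at least 2^{n−o(n)} membership queries. With shortest counterexamples, O(n³2ⁿ) membership queries suffice on all such targets.*

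**Remark 1.** Lemma 1 does not require V to be suffix-closed, so it also limits variants of NL\*. Binary search on counterexamples, as in [Chubachi et al., 2019], reduces the number of queries, but the final table still needs an exponentially long word. Nor can the canonical RFSA always be read off the prime rows of an L\* table extended by short words. On our languages, the second two-step procedure of [Kasprzik, 2010, Section 3.2] therefore fails when all its experiments are chosen short.

**Remark 2.** Targets in verification are often prefix-closed. This does not help. With a third letter #, the language {a, b}\* ∪ L# is prefix-closed and has two more residuals than L. For L and P as in Lemma 4, the witnesses for its residual {a, b}\* ∪ P# are the words v# with v a return word.

**Remark 3.** In Lemma 5, make the states of S initial and all others final, and add an initial state accepting only ε. This gives a binary NFA with at most n states whose shortest rejected word has length 2^{n−o(n)}. Earlier binary constructions for this and related problems give 2^{cn} with a constant c < 1 [Ellul et al., 2005; de Bondt et al., 2019; Ryzhikov, 2024].

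**A Small Example.** The effect appears long before the asymptotics of Lemma 5 apply. Take disjoint a-cycles whose lengths are the nine primes from 2 to 23, and let b lead to ⊤ from every state. Let S contain one state of each cycle. This system has 101 states, and its shortest return word has length 2·3·5⋯23 = 223,092,870.

Lemma 4 yields a target with at most 111 residuals. L\* learns it from counterexamples shorter than 222. By Theorem 1, every run of NL\* asks more than 2·10⁸ membership queries.

## 4 Counterexamples for Other Learners

One might hope to avoid long counterexamples by giving up canonicity, or residuality, and asking only for an NFA somewhat smaller than the DFA. We now examine this possibility. In this section, ε denotes a fixed real number with 0 < ε < 1, and c = ⌈3/ε⌉. Constants hidden in O(·) may depend on c.

**From Unions of DFA to Small RFSA.** An *instance* is a DFA over {a, b} with s states, of which t ≥ 1 are designated. Let A₁, …, A_t be the languages accepted from these states. A word is *missed* if it lies in no A_i. Deciding whether some word is missed is PSPACE-complete: after complementing the A_i and coding the alphabet in binary, it is the intersection problem of [Kozen, 1977].

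Let W = {aa, ab}\*. We may assume:

(N1) Every A_i contains all words outside W.

(N2) No union of fewer than c of the A_i contains all words.

Condition (N2) can be tested in polynomial time. If it fails, no word is missed, and we substitute the instance whose languages are the c classes of word lengths modulo c. For (N1), we then read the input through the code a ↦ aa, b ↦ ab and accept all ill-formed words. This takes 2s + 1 states, preserves (N2), and replaces the missed words by their codes.

Choose a prime p > s with p = O(s), larger than a suitable constant depending on ε. The construction combines the instance with the familiar equality test by polynomial fingerprints (see [Kushilevitz and Nisan, 1997]). The use of unions of DFA follows [Jiang and Ravikumar, 1993].

**Definition 3 (Header).** Consider a machine with states (j, f), where the *phase* j lies in {0, …, c} and f ∈ 𝔽_p[X] has degree less than c. It starts in (0, 0).

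- For j < c, letter a leads to (j, f + X^j) and letter b leads to (j + 1, f).
- From (c, f), letter a leads to (0, f), and on letter b the machine *exits* with value f.

A *header* is a word x on whose last letter the machine exits. Its value is denoted f_x.

A word has at most one header as a prefix. Regard 1, …, t as distinct elements of 𝔽_p. With x ranging over headers and w over all words, define

K_i = {xw | f_x(i) = 0 and w ∈ A_i},

K′ = K₁ ∪ … ∪ K_t,  K = K′ ∪ {xw | f_x is the zero polynomial},

L′ = bK′ ∪ ⋃_{i=1}^t a^i b K_i,  L = bK ∪ ⋃_{i=1}^t a^i b K_i.

An NFA for K′ can guess i and track the single value f(i). A DFA for K must track f, but it then has to simulate fewer than c of the A_i. The one case that would involve all of them, f = 0, is accepted without simulation.

**Lemma 6.** *Let n be the number of residuals of L.*

1. *L′ has O(p²) prime residuals.*
2. *L′ ⊆ L, and L ∖ L′ consists of the words bxw with f_x = 0 and w missed.*
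3. *We have cp^c ≤ n ≤ (c+1)p^c + O(p^{c−1}), and the minimal DFA of L is computable in polynomial time.*
4. *If some word is missed, every NFA for L has at least cp^c states.*

*Proof:* (1) A DFA for K_i stores the phase and f(i) while it reads the header. It then either runs the automaton for A_i or rejects. So K_i has at most (c+1)p + s + 1 residuals, all of which are residuals of L′. Every residual y⁻¹K′ is the union of the y⁻¹K_i, so it is prime only if it equals one of them. The remaining residuals of L′ are ∅ and (a^i)⁻¹L′ for 0 ≤ i ≤ t. Since t ≤ s < p, there are O(p²) primes.

(2) If f_x = 0, then xw ∈ K′ holds exactly when w lies in some A_i.

(3), upper bound. A DFA for K runs the machine of Definition 3, which has (c+1)p^c states. On exit with f = 0, it enters an accepting sink. On exit with f ≠ 0, it runs the automata for those A_i with f(i) = 0. There are fewer than c of these, so at most (s+1)^{c−1} ≤ p^{c−1} sets of states occur. Passing from K to L adds O(p²) states, and c ≥ 3. This DFA can be built and minimized in polynomial time.

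(3), lower bound, and (4). Let j < c and f = Σ f_l X^l. The machine can reach (j, f): it sets the coefficients in one pass, returns to phase 0, and reads b^j. Let u_{j,f} be the letter b followed by such a word. Choose e_l ∈ {1, …, p} with e_l ≡ −f_l (mod p), and put

y = (a^p b)^{c−j} a · a^{e₀} b a^{e₁} b ⋯ b a^{e_{c−1}},  v_{j,f} = y bb.

We claim that, for all j, j′ < c, all f, f′ and all w ∈ W,

(2) u_{j′,f′} v_{j,f} w ∈ L iff j′ = j and either f′ = f or w ∈ A_i for some i with f′(i) = f(i).

If j′ = j, then y leads from (j, f′) to (c−1, f′−f), and bb causes an exit with value f′ − f. The claim follows from the definition of K.

Let j′ ≠ j. Starting from a phase below c, an exit requires a factor bb, so none occurs during y. Since y ends with a, the phase after y is below c. It is congruent modulo c to j′ plus the number of b's in y. It therefore differs from c − 1 and is at most c − 2. The next two letters bb cause no exit. Neither does w, because bw has no factor bb. So no header is completed and the word is not in L. This proves the claim.

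Now let (j, f) ≠ (j′, f′). If j ≠ j′, the word v_{j,f} separates the residuals of u_{j,f} and u_{j′,f′}. If j = j′, then f and f′ agree at fewer than c points i. By (N1) and (N2), some w ∈ W avoids the corresponding A_i, and v_{j,f}w separates the residuals. Hence n ≥ cp^c.

Finally, let w be missed. Then w ∈ W by (N1), and the claim says that u_{j′,f′} v_{j,f} w ∈ L iff (j′, f′) = (j, f). This is a fooling set in the sense of [Birget, 1992]. Given an NFA for L, fix an accepting run on each u_{j,f} v_{j,f} w. The states that these runs reach after u_{j,f} are pairwise distinct, since otherwise two runs could be spliced to accept a word outside L. □

By our choice of c, we have n^ε ≥ p³ and c/(c+1) > 1 − ε/3. For sufficiently large p, Lemma 6 therefore gives

(3) L′ has at most n^ε prime residuals, and cp^c > (1−ε)n.

**Theorem 3.** *For every fixed 0 < ε < 1, it is PSPACE-hard to distinguish between the following two cases for a given minimal DFA with n states over two letters:*

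*(i) the canonical RFSA of its language has at most n^ε states;*

*(ii) every equivalent NFA has more than (1−ε)n states.*

*Proof:* Map an instance to the minimal DFA of L. If no word is missed, then L = L′ by Lemma 6, and (i) holds by (3). If some word is missed, (ii) holds by the last part of Lemma 6 and (3). □

In particular, for every fixed α < 1, it is PSPACE-hard to approximate the size of a smallest NFA, or of the canonical RFSA, within a factor n^α from a binary DFA.

**Consequences for Learning.** We formulate a weak requirement on a learner that is meant to profit from non-determinism.

**Definition 4 (Saving Learner).** A learner is *ε-saving* if

- it is deterministic, asks membership queries and equivalence queries with NFA hypotheses, and runs in time polynomial in n and m;
- it outputs a correct NFA for every regular language over {a, b}; and
- for all large n, its output has at most (1−ε)n states whenever the target has at most n^ε prime residuals.

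NL\* is ε-saving for every ε. By the *least* counterexample we mean the lexicographically first among the shortest ones.

**Corollary 2.** *Assume PSPACE ≠ P^NP. If an ε-saving learner is given least counterexamples, their length is not bounded by any polynomial in n.*

*Proof:* Suppose that a polynomial q(n) bounds their length. Take a DFA produced by the reduction, where n can be made as large as Definition 4 requires. Simulate the learner, answering membership queries with the DFA.

For an equivalence query, use an NP oracle and prefix search to find the least counterexample of length at most q(n). If there is none, answer yes. By the assumed bound, each answer agrees with that of the true oracle. So the simulation follows the true run and takes polynomial time.

The output has at most (1−ε)n states in case (i) and more in case (ii). Hence PSPACE ⊆ P^NP. □

Some complexity assumption is needed here. If P = PSPACE, a learner can run L\* and then compute the canonical RFSA without further queries. No assumption is needed, however, for learners that let the data determine the size of their hypotheses.

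**Theorem 4.** *For every fixed 0 < ε < 1 and infinitely many n, there are binary languages L and L′ with the following properties. L has n residuals, and every NFA for L has more than (1−ε)n states. L′ has an RFSA with at most n^ε states. The two languages agree on all words of length at most 2^{n^{ε/4}}.*

*Proof:* Take the system of Lemma 5 for a large parameter N. Make the states outside S final. Add a rejecting sink and a state that accepts only the empty word, and designate the latter together with S. The missed words of this instance are the return words, which have length at least 2^{N/2}.

Since a word is missed, (N2) holds. Apply the coding for (N1) and construct L and L′. Then p = Θ(N) and n = Θ(N^c). The size bounds follow from Lemma 6 and (3). Every word of L ∖ L′ ends with a missed word, so it has length 2^{Ω(n^{1/c})}. As 1/c > ε/4, this exceeds 2^{n^{ε/4}} for large N. □

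**Corollary 3.** *Let g be a non-decreasing polynomial. Suppose that every hypothesis of a learner, including its output, is an NFA with at most g(k) states, where k is the size of a smallest RFSA consistent with the membership answers and counterexamples received so far. Then there is δ > 0 such that, for infinitely many n, the learner cannot identify some binary target with n residuals without querying or receiving a word longer than 2^{n^δ}. This holds for every oracle and without any bound on computation.*

*Proof:* Choose ε so small that g(n^ε) ≤ (1−ε)n for large n, and put δ = ε/4. Take L from Theorem 4 as the target. As long as no longer word has occurred, L′ is consistent with all answers. So all hypotheses have at most (1−ε)n states and are wrong. □

Corollary 3 covers, for instance, every learner that always proposes a smallest consistent NFA.

## 5 Future Work

The maximal depth over two letters lies between 2^{n−O(n log log n / log n)} and 2ⁿ. We do not know whether it is within a polynomial factor of 2ⁿ.

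Our lower bounds concern the worst case and are compatible with the favourable experiments of [Bollig et al., 2009]. By Lemma 3, the depth is polynomial whenever the target has an NFA with O(log n) states, and finite languages have depth below n. It would be useful to find further classes of polynomial depth, in particular among the languages that arise in compositional verification. By Theorem 1, these are exactly the classes on which NL\* with shortest counterexamples is polynomial in n.
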